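# Dynamic Assortment Personalization When Only Part of the Population Is Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with $m$ customer types and $n$ items can personalize after far fewer than $mn$ interactions if preferences have low rank. Existing guarantees require this structure of the entire population. We show that it is needed only of the customers to whom the guarantee applies. The others may form an overwhelming majority, have arbitrary tastes, or collude to mislead the retailer.

We give a polynomial-time algorithm that, after $\tilde O((m+n)/\varepsilon^2)$ interactions, estimates *every* utility of *every* multinomial logit type $i$ to within $\tilde O(\lambda_i\varepsilon)$. Here $\lambda_i$ is a leverage-type measure of how unusual the type is. In particular, every subpopulation whose utilities have rank $r$ has population-weighted error $\tilde O(r\varepsilon)$. The algorithm is told neither the subpopulations nor their ranks, and it needs no incoherence or condition-number assumption. The dependence on $m$, $n$ and $\varepsilon$ is optimal up to logarithms.

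In the dynamic problem, we determine the minimax regret of an individual type of bounded leverage. Divided by the type's arrival probability, it is $\tilde\Theta(\sqrt{mT}+n^{1/3}T^{2/3})$ for $m+n\le T\le nm^3$, with or without adversarial customers. Given a revenue gap, the regret is nearly linear in $m+n$ and polylogarithmic in $T$.

## 1. Introduction

Each customer of an online retailer sees a tiny part of the catalog. To choose a good assortment for her, the retailer must borrow information from other customers. Kallus and Udell (2020) proposed to do so by assuming that the matrix of multinomial logit (MNL) utilities has low rank. They also observed that the assumptions behind their guarantees cannot be checked directly.

The assumption is unlikely to hold for everyone. Some customers have tastes that no small set of factors explains. Some accounts are shared, and some are created by sellers to promote their own goods. This paper asks whether customers who do share structure can still be served quickly when the retailer does not know who they are and nothing is assumed about the rest. We show that they can.

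### 1.1. Problem setting

**Partial structure.** Any subset of types may be low rank. There may be many such subsets, and they may overlap. One algorithm must serve all of them.

**Few interactions per customer.** When $m$ and $n$ are comparable and the accuracy is fixed, each type is seen only polylogarithmically often. No row of the utility matrix can be read in full, and a customer who lies about a few items will rarely be caught.

**Individual guarantees.** A customer's best assortment may depend on one item, so a small average error over items says little about revenue. We bound the largest error in each row, and the regret of each type.

### 1.2. Our approach

We never try to decide which customers are trustworthy. We grow a small space of item features, ask customers about random items, and cap the squared prediction error that each customer and each item may contribute.

The cap on customers leaves only a few directions in which errors can be strongly correlated. We add those directions to the features. The cap on items identifies a small fraction of contested items, which we postpone and examine more closely later. A customer whose utilities are a diffuse combination of other customers' utilities then cannot retain a large error on any accepted item.

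The appendices contain the proofs.

## 2. Problem statement

There are $m$ types, $n$ items, a capacity $K$, and known revenues $W\in[0,1]^{m\times n}$. At each time $t=1,\dots,T$:

1. A type $i_t$ is drawn independently from an unknown distribution $\mu$ and revealed.
2. The retailer offers a set $S_t$ of at most $K$ items.
3. The customer buys some $j\in S_t$, which yields $W_{i_tj}$, or buys nothing. The retailer sees the outcome.

Fix known constants $B,\rho\ge1$. A type $i$ is *regular* if $1/\rho\le m\mu_i\le\rho$ and there is a vector $\Theta_i\in[-B,B]^n$ such that, given the past, it buys $j\in S$ with probability
$$p_j(S;\Theta_i)=\frac{e^{\Theta_{ij}}}{1+\sum_{j'\in S}e^{\Theta_{ij'}}}.$$
The set $\mathcal R$ of regular types is unknown, and the matrix $\Theta$ of their utilities may have full rank. An adversary makes the choices of all other types. It knows $\Theta$, the algorithm, and the entire history, but not future random draws.

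**Notation.** Write $F_i(S;\theta)=\sum_{j\in S}p_j(S;\theta)W_{ij}$. The notation $\tilde O$ hides polylogarithmic factors and factors polynomial in $\rho$ and $e^B$.

**Definition 1.** The regret of a regular type $i$ is
$$\operatorname{Regret}_i(T)=\mathbb E\sum_{t=1}^T\mathbf 1\{i_t=i\}\Big(\max_{|S|\le K}F_i(S;\Theta_i)-F_i(S_t;\Theta_i)\Big).$$

**Results.** Our first result needs no assumption on the population as a whole.

**Theorem 1 (Informal).** *One polynomial-time algorithm has the following property simultaneously for all $r$ and all $A\subseteq\mathcal R$ with $\operatorname{rank}(\Theta_A)\le r$. After $\tilde O((m+n)/\varepsilon^2)$ interactions,*
$$\frac1m\sum_{i\in A}\|\widehat\Theta_i-\Theta_i\|_\infty=\tilde O(r\varepsilon).$$

Our second result shows that the other customers do not change the best attainable regret rate.

**Theorem 2 (Informal).** *For members of a subpopulation of bounded leverage, the minimax value of $\operatorname{Regret}_i(T)/\mu_i$ is $\tilde\Theta(\sqrt{mT}+n^{1/3}T^{2/3})$.*

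Theorems 3, 5 and 7 give the precise statements.

### 2.1. Related Work

Kallus and Udell (2020) assume that every type is MNL and that $\Theta$ has rank $r$. For a known revenue gap they state a regret bound of $O(r\max(m,n)\log T)$. Its constant contains $\alpha^2e^{16\alpha}$ with $\alpha\ge\sqrt{mn}\|\Theta\|_\infty$, so it is informative only for very small utilities. Lee, Sun and Liu (2024) study low-rank assortments with observed features.

For single-item recommendation, Jain and Pal (2023) and Jedra et al. (2024) treat low-rank rewards under incoherence and conditioning assumptions. Lee et al. (2023) give sample complexity $\tilde O((m+n)/\varepsilon^{r+2})$ for low-rank rewards. Lu and Zhang (2026) obtain optimal total regret when there are only $r$ distinct rows. Krishnamurthy and Singh (2013) use adaptivity to drop incoherence on one side, but read some lines of the matrix in full. All of these results impose structure on the whole matrix.

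Closest to us in spirit are Alon et al. (2009). They recover each user's preferences nearly as well as her community allows. Their answers are noiseless and binary, and a community consists of nearly identical users. Awerbuch and Kleinberg (2008), Steinhardt et al. (2016), Kwon et al. (2022), and Chen, Krishnamurthy and Wang (2024) tolerate adversaries when the honest users have essentially common tastes. In our subpopulations no two members need be alike.

Chen et al. (2016) complete an incoherent low-rank matrix when a small fraction of users is corrupted. Bakshi and Kothari (2021) recover a subspace from a minority of fully observed points, under distributional assumptions. We know of no earlier result that recovers entire rows of an unknown low-rank minority from a polylogarithmic number of noisy answers per row.

Several of our ingredients are borrowed:

- A few principal directions capture every large group in list-decodable estimation (Charikar et al. 2017, Diakonikolas et al. 2021).
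- Kelner et al. (2023) discard heavy rows and columns between spectral steps.
- We use ridge leverage (Alaoui and Mahoney 2015) and its determinant potential (Cohen et al. 2016).
- We use harmonic-number estimates of log-probabilities (van Opheusden et al. 2020) and a version of Lepski's (1991) method.

## 3. The Conditional Logit Model with Partial Structure

The following definition replaces the assumption of low rank.

**Definition 2.** Let $\lambda\ge1$ and $\varepsilon\in(0,1]$. A set $A\subseteq\mathcal R$ is a *$\lambda$-core* at resolution $\varepsilon$ if each $i\in A$ has coefficients $c\in\mathbb R^A$ with
$$m\|c\|_2^2\le\lambda,\qquad \Big\|\Theta_i-\sum_{a\in A}c_a\Theta_a\Big\|_\infty\le\varepsilon\sqrt\lambda.\tag{1}$$
The core is *exact* if the second norm can always be made zero. The *novelty* $\lambda_i=\lambda_i(\varepsilon)$ of a regular type is the least $\lambda$ for which it belongs to a $\lambda$-core.

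A union of $\lambda$-cores is a $\lambda$-core. We will often use that (1) implies $\|c\|_1\le\sqrt\lambda$.

### 3.1. Implications of the Model

Every regular type has $\lambda_i\le m$, so the definition restricts nothing. A segment of $\alpha m$ identical types is an exact $(1/\alpha)$-core. Any set $A$ is an exact core with $\lambda$ equal to $m$ times the largest row leverage score of $\Theta_A$, or to 1 if that is larger. Thus $\alpha m$ types spread evenly over an $r$-dimensional space have novelty $O(r/\alpha)$. Nothing is required of the items or of the singular values.

Even an unevenly spread low-rank set has few members of high novelty.

**Proposition 1.** *Let $A\subseteq\mathcal R$, and suppose $\Theta_A$ is entrywise within $\varepsilon/4$ of a matrix of rank at most $r$, where $r\ge1$. Then*
$$\frac1m\sum_{i\in A}\min\{\lambda_i,1/\varepsilon\}\le1+r\log(1+16rB^2/\varepsilon^2)\log(1/\varepsilon).$$

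### 3.2. The Static Estimation Problem

We first ignore revenue and estimate utilities. Fix $\varepsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$. For a large absolute constant $C_0$, take an integer $\Lambda\ge C_0\log(2mn/(\varepsilon\delta))$. Unless stated otherwise, take the least such integer.

#### 3.2.1. Our Estimator

Let $\kappa=\lceil(1+e^B)\Lambda\rceil$, $h_\ell=1+1/2+\dots+1/\ell$, and $H=3h_\kappa$. To *probe* $(i,j)$, offer $\{j\}$ to type $i$ on $\kappa$ visits. Let $\ell$ be the length of the initial run of equal outcomes. Return $h_\ell/H$ if that run consists of purchases, and $-h_\ell/H$ otherwise. For a regular type, the mean is very close to $\Theta_{ij}/H$.

Probes are made in batches. A batch that needs $u$ visits from each type is allotted $\lceil2\rho m(u+\Lambda)\rceil$ interactions, and an unfinished probe returns 0. Each sweep and each refit below is one batch.

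**Algorithm 1: $\mathrm{Half}(J,\lambda)$**, for a set of items $J$ and an integer $1\le\lambda\le1/\varepsilon$.

Set
$$n_0=|J|,\qquad \sigma=\varepsilon\sqrt\lambda,\qquad k=\lambda\Lambda^7\lceil(m+n)/m\rceil,\qquad q=\lceil\sigma^{-2}\rceil.$$
Start with predictions $y_i=0$ and feature space $\mathcal F=\{0\}$. Let $\beta$ be the least element of $\{8\sigma,16\sigma,32\sigma,\dots\}$ that is at least 1. Repeat the following round.

1. **Survey.** Put $\tau=\beta\sqrt\lambda\Lambda^3$ and $b=\Lambda^2k\beta^2m/n_0$. Declare all types and all items of $J$ open, and label $J$ by residues modulo $|J|$. For each sweep $s=1,\dots,k$:
   - Draw a fresh uniform residue $U_s$ and assign item $j=i+U_s$ to type $i$.
   - Average $q$ probes of $(i,j)$, subtract $y_{ij}$, and clip the result to $[-\tau,\tau]$. Store it as $X_s(i,j)$ if both $i$ and $j$ are open. All other entries of $X_s$ are zero.
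   - Close each type whose stored entries in this survey have sum of squares above $8k\beta^2$. Close each item whose stored entries have sum of squares above $b$.

   Let $J'$ be the items still open. If $\beta=8\sigma$, return $J'$ and the predictions on $J'$.
2. **Extend.** Add to $\mathcal F$ the top $\lambda\Lambda$ right singular vectors (all of them, if there are fewer) of $Z=\frac{|J|}k\sum_sX_s$. Restrict $\mathcal F$ to $J'$, and let $P$ be the orthogonal projection onto it.
3. **Refit.** Let $\pi_j\propto1/n_0+P_{jj}/(\lambda\Lambda^2)$ be a distribution on $J'$. For each type, draw $\lceil\Lambda^6/\varepsilon^2\rceil$ independent items $j\sim\pi$ and probe each once. Replace $y_i$ by the average of the vectors $(\text{probe value}/\pi_j)\,Pe_j$.
4. **Prune.** Replace $J$ by $\{j\in J':n_0P_{jj}\le\lambda\Lambda^4\}$. Restrict $\mathcal F$ and the predictions to $J$, and halve $\beta$.

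The procedure $\mathrm{Complete}(\lambda)$ applies Half to all items, then to the items not returned, and so on until none remain. It produces a full vector $y_i^\lambda\in\mathbb R^n$ for each type.

**Algorithm 2: Estimation.** Start from $\widehat M=0$. For the powers of two $\lambda\in[1,1/\varepsilon]$ in decreasing order, run $\mathrm{Complete}(\lambda)$. Then move each $\widehat M_{ij}$ as close as possible to $y^\lambda_{ij}$, by a distance of at most $24\lambda\varepsilon\Lambda^2$. At the end, clip $\widehat M$ to $[-1,1]$ and output $\widehat\Theta=H\widehat M$.

#### 3.2.2. Recovery Guarantee for Every Type

**Theorem 3.** *Algorithm 2 uses at most*
$$N=O\big(\rho e^B\Lambda^{12}(m+n)/\varepsilon^2\big)$$
*interactions and time polynomial in $N$. Against any adversary, with probability at least $1-\delta$, every regular type satisfies*
$$\|\widehat\Theta_i-\Theta_i\|_\infty\le65H\Lambda^2\min\{\lambda_i\varepsilon,1\}.$$
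*On this event, every set $A$ as in Proposition 1 has $\frac1m\sum_{i\in A}\|\widehat\Theta_i-\Theta_i\|_\infty=\tilde O(r\varepsilon)$.*

Accuracy $\Delta$ on an exact $\lambda$-core therefore costs $\tilde O(\lambda^2(m+n)/\Delta^2)$ interactions. For fixed $B$ and $\rho$, this is optimal apart from logarithms and one factor of $\lambda$.

**Theorem 4.** *Let arrivals be uniform and all types regular. Let $\Delta\in(0,1]$, and let $\ell\le\min\{m/2,n\}$ be a positive integer. Suppose an algorithm with any capacity uses $N$ interactions, and with probability at least $3/4$ estimates every entry with error below $\Delta/2$ whenever the population is an exact $4\ell$-core. Then $N\ge\ell(m+n)/(6\Delta^2)$.*

We add three remarks.

- **Offers must adapt to choices.** Let $\Theta$ be zero except for one uniformly random column of independent signs, so that every $\lambda_i=1$. Under uniform arrivals, a design that ignores choices shows that column to a given type with probability at most $NK/(mn)$. Random assortments therefore need $\Omega(mn/K)$ interactions.
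- **Only the core matters.** The guarantee for type $i$ is unaffected if the adversary takes over every type outside a core that attains $\lambda_i$.
- **The estimate does not depend on $W$ or $K$.** It remains usable when prices, availability or display limits change.

#### 3.2.3. Proof sketch for Theorem 3

Up to small noise, the prediction error of a regular type is a linear function of its utility vector, and the function is the same for all types. Errors within a core therefore inherit the representation (1). We use this twice.

1. The cap on types bounds the Frobenius norm of the error matrix. Removing $\lambda\Lambda$ singular directions leaves a normalized operator norm of $O(\beta/\sqrt{\lambda\Lambda})$. By (1), each member's root mean square error is then well below $\beta$.
2. The cap on items bounds the root mean square of each accepted column by $O(\Lambda\beta)$. By (1), each member's error on each such item is $\tilde O(\sqrt\lambda\beta)$.

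Adversarial types have no utility vector and hence no error matrix. In its place we use the sum of the conditional expectations of their answers. Each sweep uses a fresh random shift, so the observed sparse matrix is close to this dense one in operator norm, whatever the adversary does.

## 4. The Dynamic Assortment Personalization Problem

Throughout this section $T\ge m+n$.

### 4.1. Limits on all algorithms

The following bound holds even when there are no outliers.

**Theorem 5.** *Let $K=1$, $m\ge2$, $n\ge17$ and $T\le nm^3$, with uniform arrivals and all types regular. For every algorithm there is an instance of rank at most one, in which the population is an exact $1$-core, such that*
$$\max_i\frac{\operatorname{Regret}_i(T)}{\mu_i}\ge\frac1{80}\max\big\{\sqrt{mT},\,n^{1/3}T^{2/3}\big\}.$$
*There is also such an instance with $\sum_i\operatorname{Regret}_i(T)\ge\sqrt{mT}/80$.*

The first term is the cost of learning about each customer. The second arises because revenues depend on the type. The items that matter for one customer may be explorable only at other customers' expense.

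### 4.2. Algorithms That Find the Structure

The simplest policy runs Algorithm 2 with $\delta=1/T$ and then offers each type an optimal assortment under $\widehat\Theta_i$. Such an assortment can be found in polynomial time (Rusmevichientong et al. 2010).

**Theorem 6.** *This policy has the following guarantees against any adversary.*

*(a) With $\varepsilon=((m+n)/T)^{1/3}$, every regular type $i$ and every set $A$ as in Proposition 1 satisfy*
$$\frac{\operatorname{Regret}_i(T)}{\mu_i}=\tilde O\big(\lambda_i(m+n)^{1/3}T^{2/3}\big),\qquad \sum_{i\in A}\operatorname{Regret}_i(T)=\tilde O\big(r(m+n)^{1/3}T^{2/3}\big).$$

*(b) Given $\lambda\ge1$ and $\gamma\in(0,1]$, one can choose $\varepsilon$ so that*
$$\operatorname{Regret}_i(T)/\mu_i=\tilde O\big(\lambda^2(m+n)/\gamma^2\big)$$
*for every member of an exact $\lambda$-core whose suboptimal assortments all lose at least $\gamma$.*

When customers outnumber items, it is wasteful for all of them to explore the whole catalog. The next policy learns item features from a random panel. Each type then learns its own coefficients from assortments that are already nearly optimal.

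**Algorithm 3: Panel policy**, for an integer $1\le\lambda\le m$.

Take $\Lambda$ to be a large multiple of $\log(mnTB)$, rounded up. Set
$$D=4\lambda\Lambda^3,\qquad p=\min\Big\{1,\frac{n+8\lambda\Lambda}m\Big\},\qquad\Delta_*=\max\big\{\sqrt{m/T},(n/T)^{1/3}\big\}.$$
Put each type on the panel independently with probability $p$. Each type starts with estimate $\hat\theta_i=0$ and with all items in its candidate set $N_i$. For $\Delta=B,B/2,\dots$, as long as $\Delta\ge\Delta_*$, put $\eta=\Delta/(8BD)$ and run the following phase.

1. **Learn features.** Run $\mathrm{Complete}(4\lambda)$ on the panel at resolution $\varepsilon=\eta/(66H\lambda^{3/2}\Lambda^2)$. Inside Algorithm 1, use the panel size in place of $m$; the rule for batch lengths is unchanged. A basis for the span of the outputs gives each item a feature vector $f_j$ of dimension at most $D$.
2. **Eliminate.** Call a feasible $S\subseteq N_i$ *good* if its revenue under $\hat\theta_i$ is within $4\Delta$ of the best such revenue. Replace $N_i$ by the union of the good sets.
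3. **Refine.** Choose at most $D$ items of $N_i$ whose features express every $f_j$, $j\in N_i$, with coefficients in $[-2,2]$. For each chosen item, offer type $i$ a good set containing it $\lceil C_0Ke^{2B}\Lambda/\eta^2\rceil$ times. Estimate the item's utility by the logarithm of its purchase count divided by the no-purchase count, or by 0 if a count is zero. Extend these estimates to $N_i$ using the coefficients.

On all other visits, offer the best feasible subset of $N_i$ under $\hat\theta_i$.

The items in step 3 form a 2-approximate barycentric spanner, which exists and is computable in polynomial time (Awerbuch and Kleinberg 2004). Step 2 needs only sorting, since $F_i(S;\theta)\ge x$ exactly when $\sum_{j\in S}e^{\theta_j}(W_{ij}-x)\ge x$.

**Theorem 7.** *Against any adversary, Algorithm 3 gives every member of every exact $\lambda$-core*
$$\frac{\operatorname{Regret}_i(T)}{\mu_i}=\tilde O\Big(\operatorname{poly}(\lambda,K)\big(\sqrt{mT}+n^{1/3}T^{2/3}\big)\Big).$$

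#### 4.2.1. Proof sketch for Theorem 7

A random panel preserves the core property, so its features represent all members of the core, including those off the panel. Phase $\Delta$ makes about $n/\Delta^2$ unrestricted offers. It makes about $(m+n)/\Delta^2$ other offers, each losing $O(\Delta)$. The threshold $\Delta_*$ balances these costs against the remaining loss $\Delta T$.

#### 4.2.2. Discussion of Theorems 6 and 7

Theorem 6(b) gives the scaling that Kallus and Udell sought: regret nearly linear in $m+n$ and polylogarithmic in $T$. It holds for utilities of order one and whatever the other customers do. Theorem 6(a) needs no gap, rank or leverage bound. Every subpopulation of fixed rank has regret $o(T)$ once $T$ exceeds $m+n$ by a suitable polylogarithmic factor.

For fixed $\lambda$, $B$ and $\rho$, and bounded capacity, Theorems 5 and 7 match up to logarithms. When $T\le m^3/n^2$ the term $\sqrt{mT}$ dominates. In that range Algorithm 3 is also optimal for the total regret of the core.

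## 5. Conclusion

Fast personalization does not require a low-rank population or honest behavior from most customers. It suffices that a customer belongs to some group whose utilities explain one another, and the retailer need not know the group.

Two gaps remain. The exponent of $\lambda$ in the sample complexity lies between one and two. For $T>m^3/n^2$ our regret rate is optimal for individual types, but the sum over a subpopulation might admit a smaller bound. We have not optimized the logarithmic factors, and we report no experiments.

# Appendices

## A. Proof of the recovery guarantee

The letter $C$ denotes absolute constants that do not depend on $C_0$. By the choice of $C_0$, we may assume that $\Lambda$ exceeds any given one of them.

An event is *very likely* if its conditional failure probability is at most $C(m+n)e^{-\Lambda}$. We invoke a number of such events that is polynomial in $m$, $n$, $1/\varepsilon$ and $\Lambda$. All of them therefore hold together with probability at least $1-\delta$.

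We use two martingale inequalities. Write $\mathbb E_s$ for expectation given everything before step $s$. If $x_s\in[0,u]$ is adapted, then very likely
$$\sum_sx_s\le2\sum_s\mathbb E_sx_s+u\Lambda,\qquad\sum_s\mathbb E_sx_s\le2\sum_sx_s+2u\Lambda.\tag{2}$$
These follow from Markov's inequality and the bounds $\mathbb E_se^{\pm x_s/u}\le\exp((e^{\pm1}-1)\mathbb E_sx_s/u)$.

Next, let $D_s$ be matrix martingale differences of size at most $m\times n$, with $\|D_s\|\le u$ in operator norm. For fixed $v$, the matrix Freedman inequality (Tropp 2011, Corollary 1.3) makes the following implication very likely:
$$\max\Big\{\Big\|\sum_s\mathbb E_sD_sD_s^\top\Big\|,\Big\|\sum_s\mathbb E_sD_s^\top D_s\Big\|\Big\}\le v\ \Longrightarrow\ \Big\|\sum_sD_s\Big\|\le2\sqrt{v\Lambda}+2u\Lambda.\tag{3}$$

By (2), each regular type very likely finishes each batch. We may therefore analyze a coupled run in which any missing visits of regular types are simulated. Let $M_{ij}$ be the mean of a probe of a regular type.

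We state three lemmas, deduce Theorem 3, and then prove the lemmas.

**Lemma 1 (Probes).** *For regular $i$, $\|HM_i-\Theta_i\|_\infty\le\varepsilon$. Every $\lambda$-core satisfies (1) with $M$ in place of $\Theta$.*

**Lemma 2 (Survey).** *Algorithm 1 has at most $\Lambda$ rounds. It always keeps at least $n_0/2$ items, and $\dim\mathcal F\le\lambda\Lambda^2$.*

*In a survey, let $\bar Z=\frac{|J|}k\sum_s\mathbb E_sX_s$, and let $\Pi$ project onto the top $\lambda\Lambda$ right singular vectors of $Z$. However the types respond, very likely*
$$\frac1m\sum_i\bar Z_{ij}^2\le3\Lambda^2\beta^2\quad\text{for all }j\in J,\qquad\frac{\|\bar Z(I-\Pi)\|}{\sqrt{mn_0}}\le\frac{C\beta}{\sqrt{\lambda\Lambda}}.\tag{4}$$

**Lemma 3 (Accuracy on a core).** *Let $A$ be a $\lambda$-core. On an intersection of polynomially many very likely events, the output of Algorithm 1 satisfies $|y_{ij}-M_{ij}|\le8\lambda\varepsilon\Lambda^2$ for all $i\in A$ and all returned $j$.*

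**Proof of Theorem 3.** By Lemma 2, Complete calls Half at most $1+\log_2n\le\Lambda$ times. There are at most $\Lambda$ values of $\lambda$, and hence at most $\Lambda^3$ rounds in all. A round makes $O(\Lambda^7(1+n/m)/\varepsilon^2)$ probes per type. Each probe takes $\kappa$ visits, and a batch of $u\ge1$ visits per type takes $O(\rho mu\Lambda)$ interactions. This gives the bound on $N$. The computation consists of polynomially many matrix products and singular value decompositions.

For each $\lambda$, apply Lemma 3 to the union of all $\lambda$-cores. Put $x_\lambda=8\lambda\varepsilon\Lambda^2$. Then $\|y_i^\lambda-M_i\|_\infty\le x_\lambda$ whenever $\lambda\ge\lambda_i$.

Let $\lambda^*<2\lambda_i$ be the least power of two that is at least $\lambda_i$, and suppose $\lambda^*\le1/\varepsilon$. Before the first update, the error of $\widehat M_i$ is at most $1\le2x_\lambda$. If the error is at most $2x_\lambda$ before an update with $\lambda\ge\lambda^*$, the permitted move $3x_\lambda$ reaches $y_i^\lambda$. The error is then at most $x_\lambda=2x_{\lambda/2}$.

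By induction, the error after update $\lambda^*$ is at most $x_{\lambda^*}$. Later moves total at most $3x_{\lambda^*}$, and clipping cannot increase the error. Hence
$$\|\widehat M_i-M_i\|_\infty\le64\lambda_i\varepsilon\Lambda^2.$$
The error is also always at most 2, which covers the case $\lambda^*>1/\varepsilon$. Lemma 1 converts these bounds to $\Theta$, and Proposition 1 gives the last assertion. ∎

**Proof of Lemma 1.** Let $p$ be the probability that $i$ buys $j$ when it is offered alone. The initial run contains at least $\ell$ purchases with probability $p^\ell$, and at least $\ell$ non-purchases with probability $(1-p)^\ell$. Hence
$$HM_{ij}=\sum_{\ell=1}^\kappa\frac{p^\ell-(1-p)^\ell}\ell.$$
The infinite series equals $\log(p/(1-p))=\Theta_{ij}$. Let $\bar p=1-1/(1+e^B)$, which bounds both $p$ and $1-p$. The omitted tail is at most $\bar p^\kappa/(\kappa(1-\bar p))\le e^{-\Lambda}\le\varepsilon$.

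With $M$ in place of $\Theta$, the error in (1) is at most $(\varepsilon\sqrt\lambda+\varepsilon+\varepsilon\|c\|_1)/H$. This is at most $\varepsilon\sqrt\lambda$, since $H\ge3$. ∎

**Proof of Lemma 2.**

*Deterministic bounds.* There are at most $1+\log_2(1/\varepsilon)\le\Lambda$ rounds, and each adds at most $\lambda\Lambda$ dimensions. Note that $\tau^2\Lambda\le k\beta^2$. In a survey, each type therefore stores a sum of squares of at most $8k\beta^2+\tau^2\le9k\beta^2$.

It follows that at most $9mk\beta^2/b=9n_0/\Lambda^2$ items close. Since $\operatorname{tr}P\le\lambda\Lambda^2$, pruning removes at most $n_0/\Lambda^2$ more. Over all rounds, at most $10n_0/\Lambda\le n_0/2$ items are removed.

*Conditional second moments.* Put $g=(m+n_0)/n_0$. A sweep assigns each item to at most $w=\lceil m/|J|\rceil\le2g$ types. The choice of $k$ gives $w\tau^2\Lambda\le2b/\Lambda^2$, and an item stores a sum of squares of at most $b+w\tau^2$.

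Let $V_{ij}=\sum_s\mathbb E_s[X_s(i,j)^2]$. Apply the second inequality in (2) to each row with $u=\tau^2$, and to each column with $u=w\tau^2$. Very likely,
$$\sum_jV_{ij}\le20k\beta^2,\qquad\sum_iV_{ij}\le3b.\tag{5}$$

Given the past, $X_s(i,j)$ is nonzero with probability at most $1/|J|$. Hence $(\mathbb E_sX_s(i,j))^2\le\mathbb E_s[X_s(i,j)^2]/|J|$. Applying Cauchy–Schwarz over $s$ gives $\bar Z_{ij}^2\le n_0V_{ij}/k$. With (5), this proves the first part of (4) and also
$$\|\bar Z\|_F^2\le20mn_0\beta^2.\tag{6}$$

*Operator norm.* Each row of $X_s$ has at most one nonzero entry. So $X_s^\top X_s$ is diagonal, and $X_sX_s^\top$ consists of rank-one blocks of size at most $w$. Consequently
$$X_sX_s^\top\preceq w\operatorname{diag}(X_sX_s^\top),\qquad\|X_s\|\le\tau\sqrt w.$$

Centering decreases conditional second moments in the semidefinite order. By (5), we can apply (3) to $D_s=X_s-\mathbb E_sX_s$ with $v=3\Lambda^2gk\beta^2$ and $u=2\tau\sqrt w$. Since $u^2\Lambda\le v$,
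$$\frac{\|Z-\bar Z\|^2}{mn_0}\le\frac{Cn_0}{mk^2}\,\Lambda^3gk\beta^2=\frac{C\Lambda^3\beta^2(m+n_0)}{mk}\le\frac{C\beta^2}{\lambda\Lambda^4}.$$

Finally, $\|Z(I-\Pi)\|$ is the $(\lambda\Lambda+1)$-st singular value of $Z$. Weyl's inequality gives
$$\|\bar Z(I-\Pi)\|\le\frac{\|\bar Z\|_F}{\sqrt{\lambda\Lambda}}+2\|Z-\bar Z\|.$$
Together with (6), this proves the second part of (4). ∎

**Proof of Lemma 3.** For a vector on any subset of the original items, write $\|v\|_{\rm rms}=\|v\|_2/\sqrt{n_0}$. Restriction does not increase this norm. Every prediction $y_i$ lies in $\mathcal F$.

Let $z_i=M_i-y_i$ on the current set $J$. We show that the following hold for all $i\in A$ at the start of every round.

- **(I1)** $z_i=QM_i-\xi_i$, where $\|\xi_i\|_\infty\le\sigma$. The linear map $Q$ is common to all $i$ and satisfies $\|Qv\|_\infty\le2\sqrt\lambda\Lambda^2\|v\|_\infty$.
- **(I2)** $\|z_i\|_{\rm rms}\le\beta$.
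- **(I3)** $\|z_i\|_\infty\le\tau/2$.

They hold initially with $Q$ the restriction to $J$ and $\xi_i=0$. Assume they hold at the start of a round, and recall that $\sigma\le\beta/8$.

*Step 1: the survey sees the core faithfully.* An average of $q$ probes has variance at most $\sigma^2$. By (I2), the entry stored by $i\in A$ in a sweep has conditional second moment at most $2\beta^2+\sigma^2\le3\beta^2$. By (2), its sum of squares is very likely at most $7k\beta^2$. So no member of $A$ closes.

By (I3), clipping occurs only if the averaged noise exceeds $\tau/2$ in absolute value. Hoeffding's inequality bounds this probability by $2e^{-q\tau^2/8}\le2e^{-8\Lambda^6}$. Clipping changes the value by at most 2. Each item is assigned with probability $1/|J|$, and the items of $J'$ are open throughout. Hence
$$|\bar Z_{ij}-z_{ij}|\le\varepsilon/\Lambda\qquad(i\in A,\ j\in J').\tag{7}$$

*Step 2: entrywise accuracy.* Fix $i\in A$. By Lemma 1, write $M_i=\sum_ac_aM_a+E$ with $m\|c\|_2^2\le\lambda$ and $\|E\|_\infty\le\sigma$. By (I1),
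$$z_i=\sum_ac_a(z_a+\xi_a)+QE-\xi_i.$$
For $j\in J'$, Cauchy–Schwarz with (4) and (7) gives
$$|z_{ij}|\le\sqrt\lambda\big(\sqrt3\Lambda\beta+\varepsilon+\sigma\big)+2\sqrt\lambda\Lambda^2\sigma+\sigma\le\sqrt\lambda\Lambda^2\beta.\tag{8}$$
In the last round $\beta=8\sigma$, and (8) is the conclusion of the lemma. Otherwise we continue.

*Step 3: the enlarged space fits better.* On $J'$, the enlarged space contains every old $y_a$ and the vector $c^\top\bar Z\Pi$. By (4) and (7),
$$\|(I-P)M_i\|_{\rm rms}\le\sigma+\|c^\top\bar Z(I-\Pi)\|_{\rm rms}+\|c\|_1\frac\varepsilon\Lambda\le\sigma+\frac{C\beta}{\sqrt\Lambda}+\frac\sigma\Lambda\le\frac\beta4.\tag{9}$$

*Step 4: the refit is accurate.* The new prediction is $PM_i+\xi_i'$, where $\xi_i'$ has mean zero. The weights defining $\pi$ sum to at most 2, so
$$\pi_{j'}\ge\frac1{2n_0}\qquad\text{and}\qquad\pi_{j'}\ge\sqrt{\frac{P_{j'j'}}{n_0\lambda\Lambda^2}}.$$

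Fix an item $j$ that survives pruning. The $j$-th coordinate of one sampled vector has second moment at most
$$\sum_{j'}P_{jj'}^2/\pi_{j'}\le2n_0P_{jj}\le2\lambda\Lambda^4.$$
Since $|P_{jj'}|\le\sqrt{P_{jj}P_{j'j'}}$, its absolute value is at most $\lambda\Lambda^3$. By (3) for scalars, and since $\sigma\le1$, very likely
$$|\xi'_{ij}|\le C\big(\sigma/\sqrt\Lambda+\sigma^2/\Lambda^2\big)\le\sigma.$$

*Step 5: the invariants persist.* For a surviving $j$ and any $v$,
$$|(Pv)_j|\le\sqrt{P_{jj}}\|v\|_2\le\sqrt\lambda\Lambda^2\|v\|_{\rm rms}.\tag{10}$$
The new residual is the restriction of
$$(I-P)M_i-\xi_i'=(I-P)z_i-\xi_i'.$$
Thus (10) gives (I1). By (9), the residual has rms norm at most $\beta/4+\sigma\le\beta/2$, which is (I2) for the next round. By (8), (10) and the current (I2), its entries are at most $3\sqrt\lambda\Lambda^2\beta\le\tau/4$. This is (I3) for the next round. ∎

**Proof of Proposition 1.** Choose a maximum-volume basis among the columns of the approximating matrix. By Cramer's rule, its entries can be written $u_i^\top v_j$ with $u_i\in[-2B,2B]^r$ and $v_j\in[-1,1]^r$.

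Put $\zeta=m\varepsilon^2/(4r)$. For $A'\subseteq A$ and $i\in A'$, define
$$G=\zeta I+\sum_{a\in A'}u_au_a^\top,\qquad\ell_i=u_i^\top G^{-1}u_i,\qquad c_a=u_a^\top G^{-1}u_i.$$
Then
$$u_i-\sum_ac_au_a=\zeta G^{-1}u_i,\qquad\|c\|_2^2+\zeta\|G^{-1}u_i\|_2^2=\ell_i.$$
If $\ell_i\le\lambda/m$, the first condition in (1) holds, and the error in the second is at most
$$\sqrt{r\zeta\ell_i}+(1+\sqrt\lambda)\varepsilon/4\le\varepsilon\sqrt\lambda.$$

Starting from $A'=A$, repeatedly remove a member with $\ell_i>\lambda/m$. What remains is a $\lambda$-core. Each removal multiplies $\det G$ by $1-\ell_i\le e^{-\lambda/m}$. Initially $\det G\le\zeta^r(1+16rB^2/\varepsilon^2)^r$, and always $\det G\ge\zeta^r$. Hence
$$|\{i\in A:\lambda_i>\lambda\}|\le\frac{mr}\lambda\log(1+16rB^2/\varepsilon^2).$$
Integrating over $\lambda\in[1,1/\varepsilon]$ proves the claim. ∎

## B. Proofs of the regret bounds

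We have $\partial F_i/\partial\theta_j=p_j(W_{ij}-F_i)$ for $j\in S$. The absolute values of these derivatives sum to at most 1, so
$$|F_i(S;\theta)-F_i(S;\theta')|\le\max_{j\in S}|\theta_j-\theta'_j|.\tag{11}$$

**Proof of Theorem 6.** Arrivals after time $N$ are independent of the estimate. Theorem 3 and (11) give
$$\operatorname{Regret}_i(T)\le\mu_i\big(N+1+130H\Lambda^2T\min\{\lambda_i\varepsilon,1\}\big).$$
Substituting the stated $\varepsilon$ proves the first part of (a). Summing over $A$, with $\mu_i\le\rho/m$ and Proposition 1, proves the second.

For (b), choose $\varepsilon$ equal to $\gamma/\lambda$ divided by a factor polynomial in $B$ and the logarithms, so that $130H\Lambda^2\lambda\varepsilon<\gamma$. On the event of Theorem 3, the chosen assortment loses less than $\gamma$ and is therefore optimal. The regret is at most $\mu_i(N+1)$. ∎

**Proof of Theorem 7.** Let $A$ be the union of all exact $\lambda$-cores. In this proof, $\tilde O$ also hides polynomials in $\lambda$ and $K$. The multiple in $\Lambda$ is chosen so that all the events below hold with probability at least $1-1/(mT)$. Their failure contributes at most $1/m\le\rho\mu_i$ to the regret of $i\in A$.

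*The panel.* Let $u_a$, $a\in A$, be the rows of a matrix whose columns form an orthonormal basis of the column space of $\Theta_A$. The smallest $\|c\|_2$ that represents row $i$ exactly is $\|u_i\|_2$. Hence $\|u_i\|_2^2\le\lambda/m$.

Let $G$ be the sum of $u_au_a^\top$ over panel members of $A$. If $p=1$, then $G=I$. Otherwise, the matrix Chernoff bound (Tropp 2012, Theorem 1.1) shows that $G\succeq(p/2)I$ except with probability $me^{-pm/(8\lambda)}\le me^{-\Lambda}$. Very likely the panel size $m'$ also lies in $[pm/2,2pm]$.

The coefficients $c_a=u_a^\top G^{-1}u_i$ now represent each $i\in A$ exactly by panel members of $A$, with $m'\|c\|_2^2\le4\lambda$. In particular, those members form an exact $4\lambda$-core of the panel.

*Features.* By Lemma 2, the outputs of Complete span at most $D$ dimensions. By Lemmas 1 and 3, each panel member $a\in A$ has $\|Hy_a-\Theta_a\|_\infty\le33H\lambda\varepsilon\Lambda^2$. Since $\|c\|_1\le2\sqrt\lambda$, every $\Theta_i$ with $i\in A$ is entrywise within $\eta$ of a linear function of the features.

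*Accuracy.* Fix $i\in A$. We claim that at the start of phase $\Delta$, the set $N_i$ contains an optimal assortment and $\hat\theta_i$ is within $2\Delta$ of $\Theta_i$ on $N_i$. This is true initially. When it holds, (11) shows that the optimal assortment is good and that every good assortment loses at most $8\Delta$.

In step 3, the chosen item and the no-purchase option each have probability at least $1/(2Ke^{2B})$. By the multiplicative Chernoff bound, both counts are very likely within a factor $e^{\eta/2}$ of their means. Each chosen utility is therefore estimated to within $\eta$. After extension, the error on $N_i$ is at most
$$\eta+2D(\eta+\eta)\le\Delta.$$
This proves the claim for the next phase.

*Costs.* Since $n/m'\le2\max\{1,n/m\}$, a panel member receives $\tilde O((1+n/m)/\Delta^2)$ probing offers in phase $\Delta$. Type $i$ is on the panel with probability $p$, and $p(1+n/m)=\tilde O(n/m)$. Its expected loss from probes is thus $\tilde O(\mu_in/\Delta^2)$.

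Running step 3 as one batch, the phase lasts $\tilde O((m+n)/\Delta^2)$ interactions. Every other offer to type $i$ in the phase loses at most $8\Delta$. After the last phase, each offer loses at most $4\Delta_*$. Summing over phases,
$$\frac{\operatorname{Regret}_i(T)}{\mu_i}=\tilde O\Big(\frac n{\Delta_*^2}+\frac{m+n}{\Delta_*}+\Delta_*T\Big)=\tilde O\big(\sqrt{mT}+n^{1/3}T^{2/3}\big).\qquad∎$$

## C. Proofs of the lower bounds

Suppose an offered item is bought with probability $p$, and its utility is shifted by $u$, where $|u|\le1$. The Kullback–Leibler divergence from the original choice distribution to the shifted one is
$$\log(1+p(e^u-1))-pu\le pu^2.\tag{12}$$

**Proof of Theorem 4.** Take disjoint groups $G_1,\dots,G_\ell$, each of $\lfloor m/(2\ell)\rfloor\ge m/(4\ell)$ types. Consider two families of instances.

In the first, the base matrix is zero. There are $\ell n$ alternatives, each placing $\Delta$ on one block $G_g\times\{j\}$.

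In the second, the base matrix equals $\Delta$ on each block $G_g\times\{g\}$ and is zero elsewhere. There are at least $\ell m/2$ alternatives, each placing $\Delta$ on one entry $(i,g)$ with $i$ outside the groups and $g\le\ell$.

In all these matrices, every nonzero row occurs at least $m/(4\ell)$ times. So the population is an exact $4\ell$-core.

Within a family, the alternatives change disjoint sets of entries, and at most one entry in each row. By (12) and the chain rule, the divergences from the base to its alternatives sum to at most $N\Delta^2$. The estimator distinguishes the base from each alternative with total variation at least $1/2$. By Pinsker's inequality, each divergence is at least $1/2$. Thus
$$N\Delta^2\ge\tfrac12\ell\max\{n,m/2\}\ge\ell(m+n)/6.\qquad∎$$

**Proof of Theorem 5.** Let $\phi_{ij}\in[0,1]$ be the average over $t$ of the conditional probability, given the history, that the algorithm would offer $\{j\}$ to type $i$ at time $t$. The expected number of such offers is $(T/m)\,\mathbb E\phi_{ij}$.

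*The term $\sqrt{mT}$.* Give items 1 and 2 revenue 1 and all other items revenue 0. For $x\in\{\pm1\}^m$, let $\Theta_i=x_i(\Delta,-\Delta,0,\dots,0)$ with $\Delta=\frac14\sqrt{m/T}$. The coefficients $c_a=x_ix_a/m$ show that the population is an exact 1-core.

By (12), flipping $x_i$ gives divergence at most $4\Delta^2T/m=1/4$. It therefore changes $\mathbb E\phi_{i1}$ by at most $0.4$. A wrong offer loses at least $2\Delta/5$. Averaged over the two signs, $m\operatorname{Regret}_i(T)$ is at least
$$T\cdot\frac{2\Delta}5\cdot\frac{1-0.4}2\ge\frac{\sqrt{mT}}{80}.$$
Averaging over $x$ and $i$ gives this lower bound for the total regret, and hence for the maximum.

*The term $R=n^{1/3}T^{2/3}$.* Type 1 yields revenue 1 on every item. The other types yield revenue 1 on item $n$ and 0 elsewhere. The base instance has $\Theta=0$. In alternative $j<n$, every type has utility $\Delta=\frac18(n/T)^{1/3}$ for item $j$. All rows are equal in each of these instances.

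If some type has $m\operatorname{Regret}_i(T)\ge R$ in the base instance, we are done. Otherwise, items other than $n$ are offered to types other than 1 at most $2R$ times in expectation, because each such offer loses $1/2$. Type 1 arrives $T/m\le R$ times in expectation.

By Markov's inequality, there is a $j<n$ that in the base instance is offered at most $12R/(n-1)$ times in expectation and has $\mathbb E\phi_{1j}\le4/(n-1)\le1/4$. By (12), the divergence to alternative $j$ is at most $6R\Delta^2/(n-1)\le1/8$. Pinsker's inequality gives $\mathbb E\phi_{1j}\le1/2$ in that alternative.

There, every offer to type 1 other than $\{j\}$ loses at least $\Delta/5$. Hence $m\operatorname{Regret}_1(T)\ge T\Delta/10=R/80$. ∎
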